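# Model Selection for Generic Reinforcement Learning without Separability: Optimal Regret for Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Reinforcement Learning (RL) when the transition kernel $P^*$ lies in one of $M$ nested families $\mathcal P_1\subset\dots\subset\mathcal P_M$. Assuming that the families are separated, Ghosh, Chowdhury and Ramchandran (2021) obtain a regret bound with leading term $\tilde{\mathcal O}(H\sqrt{d^*_{\mathcal E}\mathbb M^*T})$. Here $H$ is the episode length, $T$ is the number of steps, and $d^*_{\mathcal E}$ and $\mathbb M^*$ are the eluder dimension and metric entropy of the smallest family containing $P^*$. Without separation, the best known bounds grow as $d^*_{\mathcal E}\mathbb M^*\sqrt T$. We show that separation is unnecessary for convex families. Our algorithm, `ARL-CVX`, has regret $\tilde{\mathcal O}(D^*\sqrt{HT}+HD^{*4})$ with high probability, where $D^*=1+\min\{d^*_{\mathcal E},\mathbb M^*\}$. The bound depends neither on $M$ nor on the largest family, and both of its terms are optimal up to logarithms. Arbitrary families are covered through their convex hulls. For nested linear kernel MDPs, the leading term becomes linear rather than quadratic in the unknown dimension.

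## 1 INTRODUCTION

A model-based RL agent needs a family of transition kernels that contains the true kernel $P^*$. A small family may miss $P^*$, and a large one is expensive to explore. In model selection, the agent receives a chain $\mathcal P_1\subset\dots\subset\mathcal P_M$. It competes with an oracle that knows the smallest family $\mathcal P_{m^*}$ containing $P^*$.

Ghosh et al. (2021, Theorem 1) give the regret bound
$$\tilde{\mathcal O}\Big(H^3/\Delta^2+H\mathbb M_M+H^2d^*_{\mathcal E}+H\sqrt{d^*_{\mathcal E}\mathbb M^*T}\Big)\tag{1}$$
for their algorithm `ARL-GEN`, where $\mathbb M_M$ is the metric entropy of $\mathcal P_M$. They assume *separability*: every kernel in $\mathcal P_{m^*-1}$ mispredicts values, with squared error at least $\Delta$, at every state-action pair. Wrong families then reveal themselves whatever the agent does. They leave the removal of this assumption as future work.

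Without separability, the best available guarantees come from corralling and regret balancing (Agarwal et al., 2017; Pacchiano et al., 2020, 2024; Cutkosky et al., 2021). These methods square the regret coefficient of the base learner. Even with the horizon-optimal learner of Huang et al. (2024), they give at best $\tilde{\mathcal O}(d^*_{\mathcal E}\mathbb M^*\sqrt{HT})$. Black-box methods cannot avoid this square (Marinov and Zimmert, 2021).

**Outline and Contributions:** Section 2 removes separability for convex families. It proves the bound
$$\tilde{\mathcal O}\big(D^*\sqrt{HT}+HD^{*4}\big),\qquad D^*=1+\min\{d^*_{\mathcal E},\mathbb M^*\}.$$
Compared with the leading term of (1), the geometric mean of the two complexities becomes their minimum, and a factor $\sqrt H$ disappears. Compared with regret balancing, the leading term is smaller by the factor $\max\{d^*_{\mathcal E},\mathbb M^*\}$. We also show that the exponent $4$ cannot be lowered and that convexity cannot simply be dropped. Section 3 treats linear kernel MDPs.

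The algorithm holds one candidate kernel and *audits* it against the larger families, without learning them accurately. Auditing a candidate costs $\tilde{\mathcal O}(\sqrt{HT})$ regret, whatever the dimensions of these families. A failed audit yields a cutting plane, so only $\tilde{\mathcal O}(D^*)$ candidates are needed.

### 1.1 Related Work

**Model Selection in Online Learning:** Ghosh and Chowdhury (2022) continue the approach based on separability. Lee et al. (2021) avoid it at a $T^{2/3}$ rate. Lattimore (2015) and Zhu and Nowak (2022) prove trade-offs between the regrets attainable on small and large classes. Foster et al. (2019) exploit the fact that testing can be cheaper than estimation, in contextual bandits with an eigenvalue condition. We use the same principle without such a condition.

**RL with Function Approximation:** For a known family, Ayoub et al. (2020) bound regret through the eluder dimension of Russo and Van Roy (2013). Zhou and Gu (2022) obtain the optimal dependence on $H$ for linear kernel MDPs. Huang et al. (2024) extend this to general families, with a dimension defined over all bounded value functions.

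**Techniques:** Several ingredients are classical. Learning from counterexamples by cutting planes follows Maass and Turán (1994). Our search for challengers adapts the optimistic elimination of Jiang et al. (2017). The uneven allocation of testing effort is due to Levin (1987). Lemma 1(a) is Smolyak's lemma from optimal recovery (see Bakhvalov, 1971). Telescoping bounds on the total variance appear in Zhang et al. (2021).

### 1.2 Preliminaries

**Notation:** We write $(PV)(s,a)=\int V(s')P(ds'|s,a)$. The distance $\|P-P'\|_{\infty,1}$ is the supremum over $(s,a)$ of the $L_1$ distance between the two next-state laws. The letter $C$ denotes universal constants that may change from line to line. For a confidence level $\delta\in(0,1]$, we put $L=\log(4T/\delta)$, and $\tilde{\mathcal O}$ hides powers of $L$.

**Regret Minimization in Episodic MDPs:** We use the protocol of Ghosh et al. (2021). The state space $\mathcal S$ and the action space $\mathcal A$ may be infinite, and the reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known. There are $K$ episodes of $H$ steps, all starting from a fixed state $s_1$, and $T=KH$.

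For a kernel $P$, set $V_{P,H+1}=0$ and
$$V_{P,h}(s)=\max_a\big\{r(s,a)+(PV_{P,h+1})(s,a)\big\}.$$
Let $\pi_P$ be a greedy policy, $v_P=V_{P,1}(s_1)$ and $v^*=v_{P^*}$. As usual, we assume that these maxima are attained and that all selections are measurable. If the agent plays the policy $\pi^k$ in episode $k$, its regret is $R(T)=\sum_{k\le K}\big(v^*-V_1^{\pi^k}(s_1)\big)$.

## 2 GENERAL MDPs

Let $\mathcal V_m=\{V_{P,h}:P\in\mathcal P_m,\ h\le H+1\}$ and $\mathcal Z_m=\mathcal S\times\mathcal A\times\mathcal V_m$. Write $f_P(s,a,V)=(PV)(s,a)$.

The eluder dimension $d_{\mathcal E,m}$ is the largest length of a sequence $z_1,z_2,\ldots$ in $\mathcal Z_m$ with the following property. For some $\alpha\ge1/T$, each $i$ admits $P,P'\in\mathcal P_m$ with
$$\sum_{j<i}(f_P-f_{P'})^2(z_j)\le\alpha^2\quad\text{and}\quad (f_P-f_{P'})(z_i)>\alpha.$$
The metric entropy $\mathbb M_m$ is the logarithm of the $(1/T)$-covering number of $\mathcal P_m$ in $\|\cdot\|_{\infty,1}$. A star refers to $m=m^*$. We assume $d^*_{\mathcal E}<\infty$, but the entropies may be infinite.

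**Assumption 1 (Convexity).** *For every $m$, if $P,P'\in\mathcal P_m$ and $\lambda\in[0,1]$, then $\lambda P+(1-\lambda)P'\in\mathcal P_m$.*

This assumption does not involve $P^*$, and the agent can always enforce it by taking convex hulls. It allows $P^*$ to be arbitrarily close to $\mathcal P_{m^*-1}$.

In the algorithm and its analysis we divide the rewards by $H$, so that values lie in $[0,1]$. The quantities $R(T)$ and $d_{\mathcal E,m}$ keep their original units. Put $\varepsilon=1/(H\sqrt K)$.

**Definition 1 (Rank).** *The rank $p_m$ is the largest length of a sequence $z_1,z_2,\ldots$ in $\mathcal Z_m$ such that each $i$ admits $P,P'\in\mathcal P_m$ with $f_P(z_j)=f_{P'}(z_j)$ for all $j<i$ and $(f_P-f_{P'})(z_i)>\varepsilon$.*

**Lemma 1 (Linear coordinates).** *Let $\mathcal P_m$ be convex with $p=p_m<\infty$.*

*(a) There is an affine map $P\mapsto\theta_P$ from $\mathcal P_m$ onto a bounded convex set $\Theta_m\subset\mathbb R^p$ with nonempty interior. There is also a map $\phi_m:\mathcal Z_m\to\mathbb R^p$ such that*
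$$\big|(f_P-f_{P'})(z)-\langle\theta_P-\theta_{P'},\phi_m(z)\rangle\big|\le\varepsilon\qquad\text{for all }P,P'\in\mathcal P_m,\ z\in\mathcal Z_m.$$
*In particular, this inner product is at most $2$ in absolute value.*

*(b) There is a set $\mathcal N_m\subset\mathcal P_m$ of size at most $(5T)^p$ such that every $P\in\mathcal P_m$ has some $Q\in\mathcal N_m$ with $|f_P-f_Q|\le2\varepsilon$ on $\mathcal Z_m$.*

*(c) We have $p\le d_{\mathcal E,m}$ and $\min\{p,\lfloor\sqrt K\rfloor\}\le2\mathbb M_m$.*

Let $m(x)$ denote the largest $m$ with $1024(p_m+1)L\le x$, when one exists.

### 2.1 Algorithm: Adaptive Reinforcement Learning - Convex (`ARL-CVX`)

**Candidates and Alarms:** The agent holds a candidate kernel $\hat P$, with $\hat V_h=V_{\hat P,h}$ and $\hat v=v_{\hat P}$. At step $h$ of an episode, write $r_h=r(s_h,a_h)$ and define the prediction, the residual and the gap by
$$q_h=(\hat P\hat V_{h+1})(s_h,a_h),\qquad \zeta_h=\hat V_{h+1}(s_{h+1})-q_h,\qquad c_h=\hat V_h(s_h)-r_h-q_h\ge0.$$
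For any kernel $P$, let $e^P_h=(P\hat V_{h+1})(s_h,a_h)-q_h$. The unknown quantity $e_h:=e_h^{P^*}$ is the conditional mean of $\zeta_h$. A sum $\sum_I$ runs over all steps of the episodes in $I$.

A *monitor* $(w,u)$ consists of a number $u\ge L$ and a rule that gives each step a weight $w_h\in[-1,1]$ before $s_{h+1}$ is drawn. After every episode, each active monitor is evaluated on every interval $I$ of episodes throughout which it was active. It raises an *alarm* if
$$\Big|\sum_Iw\zeta\Big|>C_1\Big(\sqrt{u\sum\nolimits_Iw^2\zeta^2}+u\Big)+\varepsilon\sum_I|w|+1,\tag{2}$$
where $C_1$ is the constant in (5). The monitors $(1,L)$ and $(1-q,L)$ are active during the whole life of a candidate. An episode is *quiet* if it ends without an alarm.

**The Base Algorithm:** The routine `AUDIT`$(\gamma,x)$ checks whether $v^*<\hat v+\gamma$, on the hypothesis that $P^*\in\mathcal P_{m(x)}$. Each of its episodes has the *charge* $\kappa=\gamma+\sum_hc_h$.

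It calls `BATCH`$(P,B)$, which plays $\pi_P$ until the total charge of the batch reaches $B$. During that batch, the following monitors are also active:

- $(g,L)$, where $g_h=\operatorname{sign}(e_h^P)$;
- $(w^Q,x)$ for each $Q\in\mathcal N_{m(x)}$, where $w_h^Q=\operatorname{sign}(e_h^Q)\min\{1,\sum_{h'\le h}|e^Q_{h'}|\}$.

Within the batch we write
$$U_h=V_{P,h}-\hat V_h,\qquad o_h=(PU_{h+1})(s_h,a_h),\qquad \omega_h=U_{h+1}(s_{h+1})-o_h.$$

**Algorithm 1: `AUDIT`$(\gamma,x)$**

1. Set $b=C_3L^4\sqrt K/x$, where $C_3$ is a large universal constant.
2. *Search.* For $i=1,\dots,x$:
   - Find a *challenger* $P_i\in\mathcal P_{m(x)}$ with $v_{P_i}\ge\hat v+\gamma$ and $\sum_{j<i}\Psi_j(P_i)^2\le1/64$. If there is none, go to step 3.
   - Run `BATCH`$(P_i,b)$. The sums below are over this batch.
   - If $\sum|e^{P_i}|\ge b/2$, call $P_i$ a *probe* and set $\Psi_i(P)=\frac1b\sum g\,e^P$.
   - Otherwise, let $w\in\{1,o\}$ maximize $y=|\sum w\omega|$, and set $\Psi_i(P)=\frac1{2y}\sum w_h\big(U_{h+1}(s_{h+1})-(PU_{h+1})(s_h,a_h)\big)$.
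3. *Confirmation.* Put the probes in a uniformly random order. For the probe $P$ in position $j$, run `BATCH`$(P,bx/j)$.

In $\Psi_i$, the quantities $g,w,U,y$ are those of the batch of $P_i$, so $\Psi_i$ is affine in $P$. For a probe, the search proceeds as if $\Psi_i(P^*)$ were zero, which is what the candidate predicts. The confirmation step checks all these predictions together.

**Our Approach:** Epoch $i$ runs the center-of-gravity method in the family $\mathcal P_{m(2^i)}$.

**Algorithm 2: `ARL-CVX`**

For epochs $i=1,2,\dots$ such that $m=m(2^i)$ exists, set $\mathcal K=\Theta_m$ and repeat the following $2^i$ times. Stop once $K$ episodes have been played.

1. Let $\hat\theta$ be the centroid of $\mathcal K$, and choose $\hat P\in\mathcal P_m$ with $\theta_{\hat P}=\hat\theta$.
2. For $\gamma=\frac12,\frac14,\dots$, as long as $x:=\lfloor\min\{\gamma\sqrt K,K^{1/4}\}\rfloor\ge2^i$, run `AUDIT`$(\gamma,x)$. Then play $\pi_{\hat P}$ repeatedly.
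3. Interrupt step 2 at the first alarm. If it is raised by $w$ on $I$, set
$$\Phi=\operatorname{sign}\Big(\sum_Iw\zeta\Big)\sum_Iw_h\,\phi_m(s_h,a_h,\hat V_{h+1}),\qquad \mathcal K\leftarrow\{\theta\in\mathcal K:\langle\theta-\hat\theta,\Phi\rangle\ge0\}.$$

### 2.2 Analysis of `ARL-CVX`

Let $\ell^*=2^{i^*}$ be the smallest power of two that is at least $1024(p_{m^*}+1)L$.

**Lemma 2 (Model selection of `ARL-CVX`).** *Under Assumption 1, the following hold with probability at least $1-\delta$.*

*(i) The algorithm never goes beyond epoch $i^*$, so it uses at most $2\ell^*$ candidates.*

*(ii) The quiet episodes of any audit have total charge at most $CL^5\sqrt K$.*

*(iii) If a call `AUDIT`$(\gamma,x)$ with $x\ge\ell^*$ finishes without an alarm, then $v^*<\hat v+\gamma$.*

*Proof idea.* In a family containing $P^*$, every cut preserves a small set around $\theta_{P^*}$ and removes a constant fraction of the volume. This gives (i). For (iii), the search runs out of challengers after $\tilde{\mathcal O}(p_{m(x)})$ steps. If $v^*\ge\hat v+\gamma$, the vector $(\Psi_i(P^*))_i$ must then have norm at least $1/8$. Estimating this vector would require a charge of order $x^2/\gamma$. The random order detects that it is nonzero with a charge of $\tilde{\mathcal O}(x/\gamma+x^2)$, which is $\tilde{\mathcal O}(\sqrt K)$.

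**Regret Bound:** Lemma 2 leads to our main result.

**Theorem 1 (Cumulative regret of `ARL-CVX`).** *Suppose Assumption 1 holds, and let $D^*=1+\min\{d^*_{\mathcal E},\mathbb M^*\}$. For any $K$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$R(T)\le C\big(L^7D^*\sqrt{HT}+L^4HD^{*4}\big).$$
*The same bound holds with $1+p_{m^*}$ in place of $D^*$.*

The first term is optimal up to logarithms even when $m^*$ is known. Indeed, $d$-dimensional linear kernel MDPs force regret $\Omega(d\sqrt K)$ on the normalized scale once $K\ge Cd^2$ (Zhou and Gu, 2022). The second term is the cost of model selection, and it involves only the true family.

**Remark 1 (Comparison with regret balancing).** We always have $R(T)\le HK$, and $\min\{K,D^{*4}\}\le D^{*2}\sqrt K$. Up to logarithms, Theorem 1 is therefore at least as good as the balancing bound for every $K$. It gains the full factor $\max\{d^*_{\mathcal E},\mathbb M^*\}$ once $K\ge D^{*4}$.

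This threshold is sharp.

**Theorem 2 (The additive term is necessary).** *Let $D$ be a sufficiently large integer and $K\ge D^2$. There are convex families $\mathcal P_1\subset\mathcal P_2$, with $H=\mathcal O(\log D)$, $d_{\mathcal E,1}\le1$ and $d_{\mathcal E,2}=\mathcal O(D\log T)$, for which the following holds. Suppose an algorithm has $R(T)\le D^2/400$ with probability at least $0.9$ on every kernel in $\mathcal P_1$. Then it has $R(T)\ge HK/16$ with probability at least $0.8$ on some kernel in $\mathcal P_2$.*

Take $K=\lfloor D^4/(\log D)^c\rfloor$ for a large constant $c$. Theorem 2 then rules out a guarantee $\tilde{\mathcal O}(D^*\sqrt{HT}+HD^{*a})$ for any $a<4$.

**Remark 2 (Non-convex families).** For arbitrary nested families, run `ARL-CVX` on the convex hulls. Theorem 1 then applies with the rank or the eluder dimension of the hull of $\mathcal P_{m^*}$. These can be much larger than $d^*_{\mathcal E}$, so our result does not subsume (1) for separated non-convex families. Without separation, however, (1) is unattainable in general. Appendix A.6 recalls an example with $d^*_{\mathcal E}\mathbb M^*=\tilde{\mathcal O}(D)$ and hull rank at most $D$. In that example, the oracle rate on $\mathcal P_1$ forces regret $\tilde\Omega(D\sqrt K)$ on $\mathcal P_2$.

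**Remark 3 (Computation).** Our result is statistical. The search for a challenger is a global optimistic planning problem, as in Ayoub et al. (2020), and we make no claim of computational efficiency. We have not optimized the powers of $L$.

## 3 LINEAR KERNEL MDPs

Let $\varphi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ be a known feature map, and suppose that $P^*(s'|s,a)=\langle\varphi(s,a,s'),\theta^*\rangle$. Let $\mathcal P_m$ consist of all transition kernels of this form whose parameter is supported on the first $m$ coordinates.

**Proposition 1 (Regret with unknown dimension).** *If $\theta^*$ is supported on its first $d^*\ge1$ coordinates, then with probability at least $1-\delta$, `ARL-CVX` satisfies*
$$R(T)\le C\big(L^7d^*\sqrt{HT}+L^4Hd^{*4}\big).$$

Regret balancing gives $\tilde{\mathcal O}(d^{*2}\sqrt{HT})$ in this setting. The algorithm `ARL-LIN(dim)` of Ghosh et al. (2021) has a leading term proportional to $d^*\sqrt{H^3T}$ and also allows unordered supports. It needs an eigenvalue condition on the visited features, and its bound depends on $d$, on a norm bound for $\theta^*$, and on the smallest nonzero coordinate of $\theta^*$. For nested supports, Proposition 1 needs none of these.

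# Appendix

## A DETAILS FOR SECTION 2

### A.1 Linear Coordinates (Proof of Lemma 1)

Take a longest sequence $z_1,\dots,z_p$ as in Definition 1, with witnessing pairs $(P_i^1,P_i^0)$.

**(a)** Set $\theta_P=(f_P(z_i))_{i\le p}$. The image $\Theta_m$ is bounded and convex. The vectors $\theta_{P_i^1}-\theta_{P_i^0}$ form a triangular basis of $\mathbb R^p$, so $\Theta_m$ has nonempty interior.

Fix $z\in\mathcal Z_m$. For $t\in\Theta_m-\Theta_m$, put
$$F(t)=\sup\{(f_P-f_{P'})(z):\ \theta_P-\theta_{P'}=t\}.$$
This function is bounded, and it is concave because $\mathcal P_m$ is convex. Also $F(0)\le\varepsilon$, since otherwise $z$ would extend the sequence. Let $\phi_m(z)$ be a supergradient of $F$ at the interior point $0$. Then
$$(f_P-f_{P'})(z)\le\varepsilon+\langle\theta_P-\theta_{P'},\phi_m(z)\rangle.$$
Exchanging $P$ and $P'$ gives the other inequality.

**(b)** Use the norm whose unit ball is the closure of $\Theta_m-\Theta_m$. By (a), $|\langle t,\phi_m(z)\rangle|\le2\|t\|$. The set $\Theta_m$ lies in a ball of radius one, so it contains an $(\varepsilon/2)$-net of size at most $(1+4/\varepsilon)^p\le(5T)^p$. Choose one kernel for each net point and apply (a).

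**(c)** In the original units, the sequence satisfies the definition of the eluder dimension with $\alpha=H\varepsilon\ge1/T$. Hence $p\le d_{\mathcal E,m}$.

Next let $n=\min\{p,\lfloor\sqrt K\rfloor\}$, and suppose $n\ge1$. For $\sigma\in\{0,1\}^n$, put $P_\sigma=\frac1n\sum_{i\le n}P_i^{\sigma_i}\in\mathcal P_m$. If $i$ is the first index at which $\sigma$ and $\sigma'$ differ, then $|f_{P_\sigma}-f_{P_{\sigma'}}|(z_i)>\varepsilon/n$. Values lie in $[0,1]$, so $\|P_\sigma-P_{\sigma'}\|_{\infty,1}>2\varepsilon/n\ge2/T$. Thus $\mathbb M_m\ge n\log2$. ∎

### A.2 The Good Event

Every episode satisfies
$$\sum_h(r_h+c_h)=\hat v+\sum_h\zeta_h,\qquad \sum_h\zeta_h^2\le2+2\sum_h(1-q_h)\zeta_h.\tag{3}$$
The identity is a telescoping sum. For the inequality, write $\zeta_h^2=\hat V_{h+1}(s_{h+1})^2-q_h^2-2q_h\zeta_h$ and shift the index in the first term. Then use $\hat V_h(s_h)^2-q_h^2\le2(r_h+c_h)$ and the identity.

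Every call of `AUDIT` has $\hat P\in\mathcal P_{m(x)}$, and its parameters satisfy
$$1024L\le x\le\gamma\sqrt K,\qquad b\ge C_3L^4x,\qquad b\gamma\ge C_3L^4.\tag{4}$$
All budgets satisfy $B\ge b$. A batch with budget $B$ has at most $2B/\gamma$ episodes.

We use a single concentration inequality. Let $(X_t)$ be an adapted sequence of length at most $T$, with $|X_t|\le2$ and conditional means $\bar X_t$. Let $u\ge L$. With probability at least $1-e^{-10u}$, all intervals $I$ satisfy
$$\Big|\sum_I(X_t-\bar X_t)\Big|\le C_1\Big(\sqrt{u\sum\nolimits_IX_t^2}+u\Big).\tag{5}$$
To see this, note that $e^{y-y^2}\le1+y$ for $|y|\le1/2$. So $\exp\sum_I\big(\lambda(X_t-\bar X_t)-\lambda^2X_t^2\big)$ has mean at most one when $|\lambda|\le1/4$. Apply Markov's inequality at level $e^{14u}$, with a union bound over $I$ and over $\lambda=\pm2^{-j}$ for $2\le j\le T+2$. Then choose $|\lambda|$ within a factor two of $\min\{1/4,(u/\sum_IX_t^2)^{1/2}\}$.

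We apply (5) conditionally on the past when a candidate or a batch starts, and pad the sequence with zeros after it ends. The *good event* requires (5) for the following sequences, with $u=L$ except in the first item:

- $w\zeta$, for every monitor $(w,u)$;
- $\omega$ and $o\omega$, in every search batch;
- the two clipped sequences of Lemma 4, in every batch;
- the returns of the $K$ episodes.

It also requires the event on the random orders stated in Step 3 of Section A.4, which fails with probability at most $K^2e^{-10L}$. At most $K$ candidates and $K$ batches play an episode, and $|\mathcal N_{m(x)}|\le e^x$. The total failure probability is thus at most $9Ke^{-9L}+K^2e^{-10L}\le\delta$.

Sections A.3–A.5 take place on the good event. In Section A.3 and in the proof of Lemma 2(iii), $C$ does not depend on $C_3$.

### A.3 Consequences of Quiet Episodes

For an episode in a batch, put $Z=\sum_hg_he_h$.

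**Lemma 3.** *Let a monitor $(w,u)$ be active on an interval $I$ of $n$ quiet episodes. Let $W^2$ be the sum of $\max_hw_h^2$ over these episodes. Then*
$$\Big|\sum_Iw\zeta\Big|+\Big|\sum_Iwe\Big|\le C\big(\sqrt{uL}\,W+u\big).\tag{6}$$
*For $u=L$, this is at most $CL\sqrt n$. For a universal $C_2\ge1$, every quiet episode of a batch has $\kappa\le C_2L$ and $|Z|\le C_2L$. If $P^*\in\mathcal P_{m(x)}$, then a batch of quiet episodes satisfies $\sum_kZ_k^2\le CxL^2$.*

*Proof.* In a quiet episode, let $S=\sum_h\zeta_h^2$. The monitor $(1-q,L)$ raises no alarm on this single episode. So (3) gives $S\le2+2\big(C_1(\sqrt{LS}+L)+2\big)$, and hence $S\le CL$.

It follows that $\sum_Iw^2\zeta^2\le CLW^2$. Also $\varepsilon\sum_I|w|\le H\varepsilon\sqrt n\,W\le W$. The negation of (2) now bounds the first term of (6), and (5) bounds the difference between the two sums. Applying (6) to one episode, with $w=1$ and with $w=g$, bounds $\kappa$ through (3) and bounds $|Z|$.

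For the last claim, choose $Q\in\mathcal N_{m(x)}$ with $|e^Q_h-e_h|\le2\varepsilon$ at all steps. This is possible by Lemma 1(b), since $\hat V_{h+1}\in\mathcal V_{m(x)}$. Let $A_k=\sum_h|e_h^Q|$ in episode $k$, and let $J=\sum_kA_k\min\{1,A_k\}$.

The monitor $w^Q$ has $W^2\le J$. In episode $k$,
$$\sum_hw^Q_he^Q_h\ge\int_0^{A_k}\min\{1,t\}\,dt\ge\tfrac12A_k\min\{1,A_k\}.$$
By (6), $J/2\le\sum w^Qe+2W\le C(\sqrt{xLJ}+x)$. Hence $J\le CxL$.

Finally, $|Z_k|\le\min\{C_2L,\,A_k+2/\sqrt K\}$, which gives $Z_k^2\le2C_2L\,A_k\min\{1,A_k\}+8/K$. Summing over $k$ completes the proof. ∎

Fix an audit and a challenger $P$. Let $\bar Z$ and $\bar\kappa$ be the means of $Z$ and $\kappa$, each clipped to $[-C_2L,C_2L]$, in one episode of $\pi_P$ under $P^*$. Put $\rho(P)=\bar Z/\bar\kappa$. This number is the same for the search batch and the confirmation batch of $P$.

**Lemma 4.** *Suppose $P^*\in\mathcal P_{m(x)}$ and `BATCH`$(P,B)$ finishes without an alarm. Then, with $\eta=C/(C_3\sqrt x)$,*
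$$\tfrac12|\rho(P)|-\eta\le\frac1B\Big|\sum_kZ_k\Big|\le2|\rho(P)|+\eta.$$

*Proof.* Let the batch have $n$ episodes. By Lemma 3, clipping changes none of its values, and $B\le\sum_k\kappa_k\le B+C_2L$. Apply (5) to the two clipped sequences, each divided by $C_2L$. This gives
$$\Big|\sum_k\kappa_k-n\bar\kappa\Big|\le C(L\sqrt B+L^2),\qquad \Big|\sum_kZ_k-n\bar Z\Big|\le C\sqrt{xL^3}.$$
By (4), when $C_3$ is large the first inequality gives $B/2\le n\bar\kappa\le2B$. The right side of the second is at most $\eta B$. The claim follows from $n\bar Z=\rho(P)\,n\bar\kappa$. ∎

### A.4 Model Selection in `ARL-CVX` (Proof of Lemma 2)

**Part (i).** Suppose that epoch $i^*$ is reached. Its family has index $m=m(\ell^*)\ge m^*$, so it contains $P^*$. Write $p=p_m$ and $\theta^*=\theta_{P^*}$.

At an alarm, (2) and (5) give
$$\operatorname{sign}\Big(\sum_Iw\zeta\Big)\sum_Iwe>\varepsilon\sum_I|w|+1.$$
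By Lemma 1(a), $\langle\theta^*-\hat\theta,\Phi\rangle>1$. This is impossible if $p=0$.

If $p\ge1$, note that $|\langle\theta-\theta^*,\Phi\rangle|\le2T$ on $\Theta_m$. So the set $\theta^*+(\Theta_m-\theta^*)/(2T)$ survives every cut. By Grünbaum (1960), each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The number $N$ of alarms therefore satisfies $(1-1/e)^N\ge(2T)^{-p}$.

Hence $N\le3pL<\ell^*$, and epoch $i^*$ is never completed. The number of candidates is at most $\sum_{i\le i^*}2^i\le2\ell^*$.

**Part (ii).** By Lemma 3, the quiet episodes of a batch with budget $B$ have total charge at most $2B$. The budgets of an audit sum to at most $bx(2+\log x)\le CL^5\sqrt K$.

**Part (iii).** Here $P^*$ and $\hat P$ both lie in $\mathcal P_{m(x)}$. We use the coordinates of this family and write $p=p_{m(x)}$.

*Step 1: challengers that are not probes.* Let $P=P_i$ be such a challenger, so that $A:=\sum|e^P|<b/2$ in its batch. Along a trajectory of $\pi_P$, the Bellman equations give
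$$U_h(s_h)=e^P_h-c_h+o_h.\tag{7}$$
Summing over an episode yields $v_P-\hat v+\sum_hc_h=\sum_he_h^P-\sum_h\omega_h$. Since $v_P-\hat v\ge\gamma$, the batch satisfies $b\le\sum_k\kappa_k\le A+y$. Thus $y>b/2>A$ and $\sum c\le2y$. In particular, $\Psi_i$ is well defined.

Expand $\omega_h^2$ as in the proof of (3), and use (7) and $|U_h|\le1$. This gives
$$\sum\omega^2\le\sum\big(U_h(s_h)^2-o_h^2\big)-2\sum o\omega\le2\Big(A+\sum c\Big)+2y\le8y.$$
The centered version of $w_h\omega_h$ is $w_h\big(U_{h+1}(s_{h+1})-(P^*U_{h+1})(s_h,a_h)\big)$. So (5) gives $2y|\Psi_i(P^*)|\le C_1(\sqrt{8Ly}+L)$. With (4), we obtain
$$\Psi_i(P^*)^2\le CL/b\le C/(C_3x).\tag{8}$$

*Step 2: the search runs out of challengers.* Suppose instead that $P_1,\dots,P_x$ are all found. For both kinds of functional, $|\Psi_i(P_i)|\ge1/2$.

Each $\Psi_j$ is a weighted sum over at most $2Hb/\gamma$ steps, divided by a number that is at least $b$. Each step involves at most two functions from $\mathcal V_{m(x)}$. By Lemma 1(a) and (4), there are vectors $\psi_j$ such that, for all $P,P'\in\mathcal P_{m(x)}$,
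$$\big|\Psi_j(P)-\Psi_j(P')-\langle\theta_P-\theta_{P'},\psi_j\rangle\big|\le\frac{4H\varepsilon}{\gamma}\le\frac4x,\qquad |\langle\theta_P-\theta_{P'},\psi_j\rangle|\le4T.$$
For $i<x$, put $t_i=\theta_{P_i}-\theta_{P_x}$. The quadratic constraints on $P_i$ and $P_x$, together with $x\ge1024$, give
$$|\langle t_i,\psi_i\rangle|\ge\frac12-\frac18-\frac4x\ge\frac14,\qquad \Big(\sum_{j<i}\langle t_i,\psi_j\rangle^2\Big)^{1/2}\le\frac14+\frac4{\sqrt x}\le1.$$

Let $n$ be the dimension of the span of the $t_i$, so $1\le n\le p$. Choose among the $t_i$ a basis of this span with maximal determinant. By Cramer's rule, every $t_i$ has coordinates in $[-1,1]$ in this basis. Represent each $\psi_j$ by its inner products with the basis vectors. In these coordinates, $\|t_i\|^2\le n$ and $\|\psi_j\|^2\le16nT^2$.

Set $\Lambda_i=\frac1n\mathrm{Id}+\sum_{j<i}\psi_j\psi_j^\top$. Then $t_i^\top\Lambda_it_i\le2$, and the Cauchy–Schwarz inequality gives $\psi_i^\top\Lambda_i^{-1}\psi_i\ge1/32$. Since $n\le x\le T$,
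$$(33/32)^{x-1}\le\frac{\det\Lambda_x}{\det\Lambda_1}\le(1+16n^2xT^2)^n\le e^{5pL}.$$
Hence $x\le1+163pL$. This contradicts $x\ge1024(p+1)L$.

*Step 3: the probes.* Let $\rho_1,\rho_2,\dots$ be the values $\rho(P)$ of the probes, sorted by decreasing absolute value. They are determined before the random order is drawn.

For a given $k$, the probability that none of the first $k$ probes lands in the first $\lceil10Lx/k\rceil$ positions is at most $(1-k/x)^{10Lx/k}\le e^{-10L}$. The good event excludes this for every $k$ and every audit. So one of the first $k$ probes is confirmed with a budget $B\ge bk/(11L)$.

In that batch, (6) gives $|\sum Z|\le CL\sqrt{B/\gamma}$. By Lemma 4 and (4),
$$\rho_k^2\le\frac{CL^2}{B\gamma}+8\eta^2\le\frac{C}{C_3Lk}+8\eta^2.$$
Summing over at most $x$ probes gives $\sum_k\rho_k^2\le C/C_3$.

For a probe $P_i$, the value $\Psi_i(P^*)$ equals $\frac1b\sum Z$ over its search batch. A second application of Lemma 4 yields
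$$\sum_{\text{probes}}\Psi_i(P^*)^2\le8\sum_k\rho_k^2+2x\eta^2\le C/C_3.\tag{9}$$

*Step 4: conclusion.* Fix $C_3$ so large that (8) and (9) give $\sum_i\Psi_i(P^*)^2\le1/64$. By Step 2, the search ended because no challenger remained. The kernel $P^*$ satisfies the quadratic constraint, so it must violate the other condition. That is, $v^*<\hat v+\gamma$. ∎

### A.5 Regret Bound of `ARL-CVX` (Proof of Theorem 1)

If $\ell^*>K^{1/4}$, then $R(T)\le HK\le H\ell^{*4}$. Suppose from now on that $\ell^*\le K^{1/4}$.

Let $\gamma^*$ be the smallest number of the form $2^{-j}$ that is at least $\ell^*/\sqrt K$. Every audit with $\gamma\ge\gamma^*$ has $x\ge\ell^*$. By Lemma 2(i), all these audits appear in the schedule of every candidate.

Consider any episode. Let $\gamma$ be the parameter of its audit, and set $\gamma=0$ if the episode is played after the audits. Either $\gamma=1/2$, or the current candidate has already passed the audit with parameter $\max\{2\gamma,\gamma^*\}$. In both cases, by Lemma 2(iii),
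$$v^*-\hat v\le2\gamma+2\ell^*/\sqrt K.$$
By (3), the return of the episode then satisfies
$$v^*-\sum_hr_h\le\frac{2\ell^*}{\sqrt K}+2\kappa-\sum_h\zeta_h.$$
Here $\kappa=0$ after the audits, because $\pi_{\hat P}$ has zero gaps.

Fix one candidate. It has at most $CL$ audits, so its quiet episodes have total charge at most $CL^6\sqrt K$ by Lemma 2(ii). These episodes form an interval, so $|\sum\zeta|\le CL\sqrt K$ by (6). At most one of its episodes is not quiet, and there $v^*-\sum_hr_h\le1$.

Sum over the at most $2\ell^*$ candidates, and use (5) to pass from realized to expected returns. We obtain
$$R(T)/H\le C\ell^*L^6\sqrt K.$$
Since $\ell^*\le2048(p_{m^*}+1)L$ and $H\sqrt K=\sqrt{HT}$, the theorem holds with $1+p_{m^*}$ in place of $D^*$.

By Lemma 1(c), either $p_{m^*}\le2D^*$ or $\sqrt K\le3D^*$. In the first case we are done. In the second, $R(T)\le HK\le3D^*\sqrt{HT}$. ∎

### A.6 Lower Bounds

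Rewards are now in their original units.

**Proof of Theorem 2.** Let $h_0=\lceil10\log D\rceil$ and $H=2(h_0+2)$. The actions form the unit ball of $\mathbb R^D$. There are absorbing states *safe*, *dead* and *win*, with rewards $1/4$, $0$ and $1$. All other rewards are zero. For $\|\theta\|\le1$ and $\lambda\in[0,1]$, define the kernel $P_{\theta,\lambda}$ as follows.

- At $s_1$, the action $0$ leads to *safe*. Any other action enters a chain of $h_0$ states, and we call such an episode *risky*.
- In the chain, action $a$ advances with probability $(1+\langle\theta,a\rangle)/2$ and otherwise leads to *dead*.
- After the chain comes a *gate*, which leads to *win* with probability $\lambda$ and otherwise to *dead*.

Let $\mathcal P_2$ contain all these kernels, and let $\mathcal P_1$ contain those with $\lambda=0$. Both families are convex. In $\mathcal P_1$, optimal values vanish on the chain, at the gate and at *dead*. So all its kernels agree on $\mathcal Z_1$, and $d_{\mathcal E,1}\le1$.

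In $\mathcal P_2$, the function $f_P$ is affine in $D+1$ parameters of bounded norm, with features of norm at most $H$. The eluder dimension of such a class at scale $1/T$ is $\mathcal O(D\log T)$ (Russo and Van Roy, 2013).

Draw $\theta$ from $N(0,\mathrm{Id}/D)$ conditioned on the unit ball, and first take $\lambda=0$. Let $\mu_t$ and $\Sigma_t$ be the posterior mean and covariance of $\theta$ after $t$ chain steps, so that $\mu_0=0$. The posterior density is $e^{-D\|\theta\|^2/2}$ times a log-concave function. By Brascamp and Lieb (1976), any such density has covariance at most $\mathrm{Id}/D$.

Code the outcome of the next chain step, taken with action $a$, as $y=\pm1$. Bayes' rule gives
$$\mu_{t+1}-\mu_t=\frac{y\,\Sigma_ta}{1+y\langle\mu_t,a\rangle}.$$
Let $\tau$ be the first $t$ with $\|\mu_t\|>1/2$. Up to time $\tau$, the martingale $(\mu_t)$ has increments of norm at most $2/D$. For $n=\lfloor D^2/200\rfloor$, Markov's inequality gives
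$$\Pr(\tau\le n)\le4\,\mathbb E\|\mu_{n\wedge\tau}\|^2\le16n/D^2\le0.08.$$
Before $\tau$, each chain step advances with conditional probability at most $3/4$. So the gate is reached within the first $n$ chain steps with probability at most $0.08+n(3/4)^{h_0}\le0.09$.

A risky episode has regret $(H-1)/4\ge h_0/2$. By hypothesis, with probability at least $0.9$ there are at most $D^2/(200h_0)$ risky episodes, and hence at most $n$ chain steps. Therefore, with probability at least $0.81$, there are at most $K/2$ risky episodes and the gate is never reached. On this event, the joint law of $\theta$ and the history does not depend on $\lambda$.

Now take $\lambda=1$. The unit ball has Gaussian measure at least $1/2$. So Chebyshev's inequality gives $\|\theta\|\ge1-1/(2h_0)$ with probability at least $1-16h_0^2/D\ge0.99$. For such $\theta$, the action $\theta/\|\theta\|$ crosses the chain with probability at least $3/4$, so $v^*\ge3H/8$. Every safe episode then has regret at least $H/8$.

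Thus $R(T)\ge HK/16$ with probability at least $0.8$ on average over $\theta$, and hence for some $\theta$. ∎

**The example in Remark 2.** This is the argument of Lattimore (2015) and Zhu and Nowak (2022), written for MDPs. Let $H=2$, let $D\le B\le D\sqrt K/23$, and put $\xi=D/(128B)$.

From $s_1$, each action in $\{0,\dots,D\}$ leads to a winning state, with reward $1$, or to a losing state, with reward $0$. Both states then move to the losing state. Under $P_0$, action $0$ wins with probability $1/2$ and every other action with probability $1/2-\xi$. The kernel $P_j$ raises the winning probability of action $j$ to $1/2+\xi$.

Take $\mathcal P_1=\{P_0\}$ and $\mathcal P_2=\{P_0,\dots,P_D\}$. Then $d_{\mathcal E,2}\le D$ and $\mathbb M_2\le\log(D+1)$, and the hull of $\mathcal P_2$ has rank at most $D$.

Suppose $\mathbb E_0R(T)\le B$. Then some action $j\ge1$ is played at most $B/(\xi D)\le K/4$ times in expectation under $P_0$. The KL divergence of the history under $P_0$ from the history under $P_j$ is at most $16\xi^2B/(\xi D)=1/8$. By Pinsker's inequality, action $j$ is played at most $K/2$ times in expectation under $P_j$. Hence $\mathbb E_jR(T)\ge\xi K/2=DK/(256B)$.

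## B DETAILS FOR SECTION 3

**Proof of Proposition 1.** Each $\mathcal P_m$ is the intersection of a linear space with the set of transition kernels, so it is convex. The differences $f_P-f_{P'}$, for $P,P'\in\mathcal P_m$, lie in a linear space of dimension at most $m$. The witnessing differences in Definition 1 form a triangular system, so they are linearly independent. Hence $p_m\le m$. Since $m^*\le d^*$, Theorem 1 applies with $1+p_{m^*}\le2d^*$. ∎
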